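# LOWER BOUNDS FOR DERELAXATION IN STOCHASTIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stochastic systems with uncontrolled volatility, we study how well the final state of a finitely relaxed control can be reproduced in $L^2$ by switching $N$ times, on average, between the same control values. The relaxed control is assumed to stay away from these values. For smooth bounded coefficients satisfying a uniform Lie bracket condition, the best error has exact order $1/N$, and the final state determines the control. For linear systems with two control values, the error either has exact order $N^{-k}$, for an explicit integer $k$, or is exponentially small, and we characterize the systems for which derelaxation can be exact. An example shows that Bonnans' second order Pontryagin principle can fail when one almost sure final constraint is added.

**Key words.** Stochastic control, relaxation, bang-bang principle, number of switchings, second order optimality conditions.

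## 1. Introduction.

This paper deals with stochastic differential equations controlled through their drift. For such equations, with finitely many constraints on expectations of the final state, Bonnans [1] obtained second order necessary conditions whose multipliers satisfy Pontryagin's principle. His proof uses a finite relaxation, in which the drift is a convex combination of the drifts of finitely many controls. Its central step is *derelaxation*, the return to a classical control: the state is recovered up to an arbitrarily small error, and the finitely many constraints are then restored. We ask how much more can be recovered. Can the final state itself be reproduced? If not, how fast can the error decrease with the number $N$ of switchings?

For deterministic linear systems, the final state is reproduced exactly, by LaSalle's bang-bang principle [11]. For nonlinear ones, sum-up rounding approximates the trajectory within $O(1/N)$, see Sager, Bock and Diehl [16]. The deterministic counterpart [2] of Bonnans' theorem allows constraints on the final state itself.

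In the stochastic case, approximation without a rate goes back to Fleming [7] and to El Karoui, Nguyen and Jeanblanc-Picqué [5]. At the level of laws, the closure of the reachable set is convex, see Pfeiffer [15]. Jia, Ouyang and Zhang [10] analyze controls sampled at random from a relaxed feedback, and obtain weak order $1$ and, for uncontrolled volatility, pathwise order $1/2$. We know of no earlier lower bound for the final state error that covers all adapted switching strategies.

We prove such bounds for relaxed controls that stay away from the classical values. Under a uniform bracket condition, the time averaging used in [1] already has the best possible order $1/N$, even if only the final state matters. If the condition holds at just one point of the support of the final state, at most a factor $(\log N)^{3/2}$ can be gained. For linear systems with two control values we determine the optimal rates, and show that derelaxation can be exact if and only if the noise matrices vanish on the controllable subspace. The same obstruction yields a counterexample to the extension of the main theorem of [1] to almost sure constraints.

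The lower bounds rest on the fact that the noise records the oscillations of the state in directions where the drift cannot erase them. To exploit this we combine Goh's idea [8] of treating the primitive of the control as a new control with the energy estimate for backward equations [6]. Related effects are known in stochastic controllability, see Peng [14] and Buckdahn, Quincampoix and Tessitore [3], and in inverse problems, see Lü and Zhang [13]. Our high order scheme is inspired by sigma-delta quantization [4, 9] and higher order sliding modes [12].

Sections 2 and 3 contain the definitions and the three theorems, which are proved in sections 4, 5 and 6. Two standard estimates are collected in the appendix.

## 2. Setting.

**2.1. Notation.** Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, $d\ge1$, with augmented filtration $(\mathcal F_t)$. We write $\mathbb E_t:=\mathbb E[\,\cdot\,|\mathcal F_t]$, and $\|\cdot\|$ for the norm of $L^2(\Omega)$. Controls are progressively measurable, "a.e." refers to $dt\otimes\mathbb P$, and $(e_j)$ is the canonical basis. Positive constants $c,C$ may change from line to line. They never depend on the integer $N\geq 1$ or on the competing control.

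**2.2. Finite relaxation.** Fix control values $u^0,\dots,u^m$, with drifts $f_0,\dots,f_m:\mathbb R^n\to\mathbb R^n$. Let $G(y)$ be the matrix with columns $f_j(y)-f_0(y)$, $1\le j\le m$. A *relaxed control* is a process $\alpha$ with values in the simplex whose set of vertices is $\mathcal V:=\{0,e_1,\dots,e_m\}\subset\mathbb R^m$. Its state $y[\alpha]$ solves

$$dy=(f_0(y)+G(y)\alpha)\,dt+\sum_{i=1}^d\sigma^i(y)\,dW_i,\qquad y(0)=y_0. \tag{2.1}$$

This is the relaxed equation of [1, section 5.2], for constant control values and deterministic autonomous coefficients.

A control is *classical* if it takes its values in $\mathcal V$, that is, if it uses only $u^0,\dots,u^m$. Let $\mathcal U_N$ be the set of classical controls whose paths are right continuous step functions, and whose expected number of jumps is at most $N$. The *derelaxation error* is

$$\mathcal E_N(\alpha):=\inf_{u\in\mathcal U_N}\|y[u](T)-y[\alpha](T)\|. \tag{2.2}$$

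For $\delta\in(0,1/2]$, we call $\alpha$ *$\delta$-mixed* if $\operatorname{dist}(\alpha,\mathcal V)\ge\delta$ a.e. When $m=1$ this means $\delta\le\alpha\le1-\delta$. We call the system *rigid* if any two relaxed controls whose final states are a.s. equal coincide a.e.

**2.3. Transversality.** For nonlinear systems we assume that

$$f_j,\ \sigma^i\ \text{ are of class }C^2\text{, and bounded together with their first two derivatives.} \tag{2.3}$$

Set $[g,\sigma]:=D\sigma\,g-Dg\,\sigma$, and let $\pi(y)$ be the orthogonal projector onto $(\operatorname{Im}G(y))^\perp$. The system is *transversal* at $y$, with constant $\kappa>0$, if

$$|G(y)x|\ge\kappa|x|,\qquad \sum_i\big|\pi(y)[Gx,\sigma^i](y)\big|^2\ge\kappa^2|x|^2,\qquad\text{for all }x\in\mathbb R^m. \tag{2.4}$$

For $m=1$ this says that $G(y)$ and one of the brackets $[G,\sigma^i](y)$ are linearly independent.

**2.4. Linear systems.** By a *linear system* we mean (2.1) with $m=1$ and

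$$f_0(y)=Ay+a_0,\qquad G(y)=b\ne0,\qquad\sigma^i(y)=B_iy+b_i,$$

where all matrices and vectors are constant. Condition (2.3) is not required here. Set $\mathcal K_j:=\operatorname{span}(b,Ab,\dots,A^{j-1}b)$, so that $\mathcal K:=\mathcal K_n$ is the controllable subspace of $(A,b)$. The *noise index* is

$$k:=\inf\{j\ge1;\ B_i\mathcal K_j\not\subset\mathcal K_j\text{ for some }i\}. \tag{2.5}$$

Either $k=\infty$, or $k\le\min(\dim\mathcal K,n-1)$.

## 3. Main results.

**3.1. Nonlinear systems.**

THEOREM 3.1. *Let (2.3) hold.*

(i) *Every relaxed control satisfies $\mathcal E_N(\alpha)\le C/N$.*

(ii) *Let (2.4) hold on $\mathbb R^n$ with a single constant $\kappa$. Then the system is rigid, and any two relaxed controls satisfy*

$$\mathbb E\int_0^T|y[u]-y[\alpha]|^2dt\le C\,\|y[u](T)-y[\alpha](T)\|^2. \tag{3.1}$$

*For each $\delta$ there is $c>0$ such that $\mathcal E_N(\alpha)\ge c/N$ for every $\delta$-mixed $\alpha$.*

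(iii) *Let $\alpha$ be $\delta$-mixed, and let the system be transversal at one point of the support of the law of $y[\alpha](T)$. Then, for some $c>0$ depending on $\alpha$,*

$$\mathcal E_N(\alpha)\ge c\,N^{-1}(\log N)^{-3/2},\qquad N\ge2.$$

For instance, consider a car that steers left or right and has a noisy speed:

$$dy_1=(2\alpha-1)\,dt,\qquad d(y_2,y_3)=(\cos y_1,\sin y_1)(dt+\varepsilon\,dW).$$

Here $[G,\sigma]=2\varepsilon(0,-\sin y_1,\cos y_1)$, so (ii) applies for every $\varepsilon\ne0$. We do not know whether the logarithm in (iii) can be removed.

**3.2. Linear systems.**

THEOREM 3.2. *Consider a linear system with noise index $k$. The constants below depend only on the system, $T$ and $\delta$.*

(i) *If $k<\infty$, every $\delta$-mixed $\alpha$ satisfies*

$$c\,N^{-k}\le\mathcal E_N(\alpha)\le C\,N^{-k}.$$

(ii) *If $k=\infty$, every $\delta$-mixed $\alpha$ satisfies $\mathcal E_N(\alpha)\le Ce^{-cN}$. Some $\frac14$-mixed $\alpha$ satisfies $\mathcal E_N(\alpha)\ge e^{-CN}$ for all $N$.*

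(iii) *If $B_i\mathcal K=\{0\}$ for all $i$, then for every $\delta$-mixed $\alpha$ there is a classical control $u$, with jumps accumulating only at $T$, such that $y[u](T)=y[\alpha](T)$ a.s. In all other cases the system is rigid.*

All the regimes occur. A chain of $k$ integrators followed by $dy_{k+1}=y_k\,dW$ has index $k$. The equation $dy=\alpha\,dt+y\,dW$ has infinite index and is rigid. The system $dy_1=\alpha\,dt$, $dy_2=y_1(dt+\varepsilon\,dW)$ allows exact derelaxation for $\varepsilon=0$, and has index $1$ otherwise.

The controls giving the upper bounds have at most $N$ jumps on every path. Both theorems therefore also hold if the switching budget is imposed almost surely.

**3.3. Almost sure final constraints.** Theorem 3.2 of [1] concerns smooth bounded data, polyhedral control constraints and finitely many constraints in expectation. It asserts that at an $L^1$ local minimum, for each bounded strict critical direction $v$, some Pontryagin multiplier $\lambda$ makes the second variation $Q[\lambda](v)$ nonnegative. We now add one scalar almost sure constraint.

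Take $T=2$, $d=1$, controls $u=(u_1,u_2)$ with values in $[-1,1]^2$, and $\chi_\pm(t):=\max(0,\pm(t-1))$. The state starts from $0$ and solves

$$\begin{gathered}dy_1=\chi_+u_1\,dt,\qquad dy_2=\chi_-u_1\,dt+y_1\,dW,\qquad dy_3=u_2\,dt,\\ dy_4=y_3^2\,dt,\qquad dy_5=\chi_+u_1^2\,dt.\end{gathered} \tag{3.2}$$

The problem is

$$\operatorname{Min}\ \mathbb E(y_4-2y_5)(T)\quad\text{s.t.}\quad\mathbb E(y_5-y_4)(T)\le0,\qquad y_2(T)=0\ \text{ a.s.} \tag{3.3}$$

The data are continuous in time. Since $y_1,y_3,y_4,y_5$ remain bounded, the dynamics, cost and inequality constraint can be truncated to meet the boundedness hypotheses of [1].

We use the definitions of [1] at $(\bar u,\bar y)=(0,0)$, with a random multiplier for the last constraint. A multiplier is a nonzero $\lambda=(\nu,\psi,\Psi)\in\mathbb R_+\times\mathbb R_+\times L^2(\mathcal F_T)$. With $f,\sigma$ the coefficients of (3.2), set $H:=p\cdot f+q\cdot\sigma$, where

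$$-dp=\nabla_yH\,dt-q\,dW,\qquad p(T)=(0,\Psi,0,\nu-\psi,\psi-2\nu). \tag{3.4}$$

We write $\lambda\in\Lambda_L$ if $H_u=0$ a.e., and $\lambda\in\Lambda_P$ if $\bar u$ minimizes $H$ over $[-1,1]^2$ a.e.

A square integrable direction $v$, with linearized state $z$, is *critical* if $z_2(T)=0$ a.s. and the linearized cost and inequality constraint are nonpositive. No control constraint is active, so all critical directions are strict in the sense of [1]. The final Lagrangian being linear, the second variation is

$$Q[\lambda](v):=\mathbb E\int_0^TD^2H\,(v,z)^2\,dt.$$

THEOREM 3.3. *The control $\bar u=0$ is a global minimum of (3.3), and the following hold.*

(i) *The linearized constraint $v\mapsto z_2(T)$ has dense range in $L^2(\mathcal F_T)$.*

(ii) *The set $\Lambda_P$ is nonempty, and some $\lambda\in\Lambda_L$ satisfies $Q[\lambda](v)\ge0$ for all critical $v$.*

(iii) *The direction $v\equiv(0,1)$ is critical, and $Q[\lambda](v)<0$ for every $\lambda\in\Lambda_P$.*

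Thus Pontryagin's principle and the weak second order condition both hold, while the second order condition in Pontryagin form fails.

## 4. Proof of theorem 3.1.

For relaxed controls $\alpha$ and $u$, set $\bar y:=y[\alpha]$, $z:=y[u]-\bar y$ and $v:=u-\alpha$. By (2.3),

$$\begin{gathered}dz=(G(\bar y)v+a)\,dt+\sum_is^i\,dW_i,\\ |a|+|s^i|\le C|z|,\qquad s^i=D\sigma^i(\bar y)z+O(|z|^2).\end{gathered} \tag{4.1}$$

The drift of $z$ is also bounded by a constant $C_0>0$. Taking conditional expectations gives

$$|z(t)|\le Y(t)+C_0(T-t),\qquad Y(t):=\mathbb E_t|z(T)|. \tag{4.2}$$

**4.1. Upper bound.** We use the delayed time averaging of [7, 1]. Divide $[0,T]$ into $M$ steps of length $h$, and let $u=0$ on the first one. On each later step, let $u$ take successively the values $e_1,\dots,e_m,0$, staying at $e_j$ for a time equal to the integral of $\alpha_j$ over the previous step. There are at most $(m+1)M$ jumps.

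At the end of a step, $X(t):=\int_0^tv$ equals minus the integral of $\alpha$ over that step. Hence $|X|\le3h$ on $[0,T]$. By Itô's formula, the drift and volatility of $\xi:=z-G(\bar y)X$ are $O(|\xi|+h)$. Lemma A.1 gives $\|z(T)\|\le Ch$, and (i) follows.

**4.2. The final error bounds the trajectory error.** Let $\mathcal O$ be either $\mathbb R^n$ or an open ball. We assume that (2.4) holds with one constant on $\mathbb R^n$ in the first case, and on the concentric ball of double radius in the second. For $\tau\in(0,T]$ and $\Gamma\in\mathcal F_{T-\tau}$, set

$$\varpi:=\sup_{T-\tau\le t\le T}\mathbb P\big(\Gamma\cap\{\bar y(t)\notin\mathcal O\}\big).$$

LEMMA 4.1. *There exist $\tau_0,C>0$ such that, for all relaxed $\alpha,u$, all $\tau\le\min(\tau_0,T)$ and all $\Gamma\in\mathcal F_{T-\tau}$,*

$$\mathbb E\,\mathbf 1_\Gamma\int_{T-\tau}^T|z|^2dt\le C\big(\|z(T)\|^2+\varpi\big).$$

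*The same constants work for any shorter horizon.*

*Proof.* Let $\Pi$ be a matrix field equal to $\pi$ on $\mathcal O$, of class $C^2$ and bounded with its first two derivatives. If $\mathcal O$ is a ball, such a field is obtained with a cutoff function. Set $w:=\Pi(\bar y)z$ and $I:=\mathbf 1_{\{\bar y\notin\mathcal O\}}$. Since $\Pi G=0$ on $\mathcal O$, Itô's formula gives

$$dw=\beta\,dt+\sum_iZ^i\,dW_i,\qquad|\beta|\le C(|z|+I),\qquad Z^i=\Pi s^i+(D\Pi\,\sigma^i)z.$$

Suppose that $\bar y(t)\in\mathcal O$, and write $z=w+G(\bar y)x$. Differentiating $\Pi G=0$ along $\sigma^i$, with $x$ fixed, gives $(D\Pi\,\sigma^i)Gx=-\pi D(Gx)\sigma^i$. Therefore

$$Z^i=\pi[Gx,\sigma^i](\bar y)+O(|w|+|z|^2).$$

By (2.4), $|z|\le C_1(|w|+|Z|+|z|^2)$ for some $C_1$.

Set $\rho_0:=1/(2C_1)$ and $\tau_0:=\rho_0/(2C_0)$, and let $t\ge T-\tau_0$. There are three cases.

- If $|z|\le\rho_0$ and $\bar y\in\mathcal O$, then $|z|\le2C_1(|w|+|Z|)$.
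- If $|z|\le\rho_0$ and $\bar y\notin\mathcal O$, then $|z|\le\rho_0I$.
- If $|z|>\rho_0$, then $|z|\le2Y$ by (4.2).

In every case,

$$|z|+|\beta|\le C(|w|+|Z|+Y+I).$$

Apply lemma A.2 to $\mathbf 1_\Gamma w$ on $[T-\tau,T]$, with $\vartheta=\mathbf 1_\Gamma(Y+I)$. Since $\|Y(t)\|\le\|z(T)\|$, the last display gives the result. □

**4.3. Intervals without switching.**

LEMMA 4.2. *Given $\delta$ and $p\in(0,1]$, there exist $\tau_1\in(0,T]$ and $c>0$ with the following property. If $\alpha$ is $\delta$-mixed, $u\in\mathcal U_N$, $\tau\le\tau_1$, $\mathbb P(\Gamma)\ge p$ and $\varpi\le p/4$, then*

$$\mathbb E\,\mathbf 1_\Gamma\int_{T-\tau}^T|z|^2dt\ge c\,\tau^3N^{-2}.$$

*Proof.* Take $\tau_1\le1$, and divide $[T-\tau,T]$ into $M:=\lceil4N/p\rceil$ intervals of length $h$. On one of them, $J=[t_0,t_0+h]$, set $\phi(t):=\min(t-t_0,t_0+h-t)$. Integration by parts gives

$$-\int_J\phi'z\,dt=\int_J\phi\,dz=G(\bar y(t_0))\int_J\phi v\,dt+R. \tag{4.3}$$

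By (4.1), the Itô isometry and the bound $\|\bar y(t)-\bar y(t_0)\|^2\le Ch$ on $J$,

$$\mathbb E\,\mathbf 1_\Gamma|R|^2\le Ch^5+Ch^2\,\mathbb E\,\mathbf 1_\Gamma\int_J|z|^2dt.$$

Let $\Gamma_J$ be the part of $\Gamma$ where $\bar y(t_0)\in\mathcal O$ and $u$ has no jump in the interior of $J$. If $u=0$ there, then $-\sum_jv_j\ge|v|\ge\delta$. If $u=e_j$, then $v_j\ge|v|/\sqrt2\ge\delta/\sqrt2$. In both cases $|\int_J\phi v\,dt|\ge ch^2$.

The square of the left side of (4.3) is at most $h\int_J|z|^2dt$. Using the first inequality in (2.4), we obtain

$$h^3\,\mathbb P(\Gamma_J)\le C\,\mathbb E\,\mathbf 1_\Gamma\int_J|z|^2dt+Ch^4.$$

Now sum over $J$. Since $u\in\mathcal U_N$,

$$\sum_J\mathbb P(\Gamma_J)\ge M(p-\varpi)-N\ge Mp/2.$$

For small $\tau_1$ the term $CMh^4$ is absorbed. The integral is then at least $cMh^3=c\tau^3M^{-2}$. □

**4.4. Conclusion.** For (ii), take $\mathcal O=\mathbb R^n$ and $\Gamma=\Omega$, so that $\varpi=0$. The two lemmas, with a fixed small $\tau$, give $\mathcal E_N(\alpha)\ge c/N$.

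If $T\le\tau_0$, lemma 4.1 is (3.1). Otherwise it provides $T'\in[T-\tau_0,T-\tau_0/2]$ with $\|z(T')\|\le C\|z(T)\|$, and we apply it again with horizon $T'$. After at most $1+2T/\tau_0$ applications we obtain (3.1). If $z(T)=0$, then $z\equiv0$, so $G(\bar y)v=0$ a.e. by (4.1), and $v=0$. The system is therefore rigid.

For (iii), let $y^*$ be the given point. By continuity, (2.4) holds with one constant on some ball $B(y^*,2\rho)$. Take

$$\mathcal O:=B(y^*,\rho),\qquad\Gamma:=\{|\bar y(T-\tau)-y^*|<\rho/2\},\qquad p:=\tfrac12\mathbb P(|\bar y(T)-y^*|<\rho/2)>0.$$

Path continuity and Fatou's lemma give $\mathbb P(\Gamma)\ge p$ for small $\tau$. The coefficients being bounded, the exponential martingale inequality gives $\varpi\le Ce^{-c_0/\tau}$ for some $c_0>0$. Choose $\tau:=c_0/(3\log N)$. For large $N$ and all $u\in\mathcal U_N$, the two lemmas yield

$$c\,N^{-2}(\log N)^{-3}\le\|z(T)\|^2+CN^{-3}.$$

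This proves (iii) for large $N$. The remaining values follow because $\mathcal E_N$ is nonincreasing. □

## 5. Proof of theorem 3.2.

**5.1. Normal form.** With $z$ and $v$ as before, $|v|\le1$ and

$$dz=(Az+bv)\,dt+\sum_iB_iz\,dW_i,\qquad z(0)=0. \tag{5.1}$$

Conditioning the equation of $e^{-At}z(t)$ gives

$$|z(t)|\le C\big(\mathbb E_t|z(T)|+T-t\big). \tag{5.2}$$

Let $\ell:=\min(k,\dim\mathcal K)$, and choose coordinates in which $A^{j-1}b=e_j$ for $j\le\ell$. This changes norms only by constant factors. Write $z=(\zeta,w)\in\mathbb R^\ell\times\mathbb R^{n-\ell}$. For $j<\ell$ we have $Ae_j=e_{j+1}$ and $B_ie_j\in\mathcal K_j$, so that

$$A=\begin{pmatrix}A'&*\\g_0e_\ell^\top&*\end{pmatrix},\qquad B_i=\begin{pmatrix}U_i&*\\g_ie_\ell^\top&*\end{pmatrix},\qquad A'=S+a'e_\ell^\top. \tag{5.3}$$

Here $S$ is the shift ($Se_j=e_{j+1}$ for $j<\ell$, and $Se_\ell=0$), and the $U_i$ are upper triangular. If $k<\infty$, then $\ell=k$ and $(g_1,\dots,g_d)\ne0$. If $k=\infty$, then $g_0=\dots=g_d=0$ and $w\equiv0$.

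**5.2. Lower bound and rigidity for finite index.** Let $k<\infty$. The drift of $w$ is $O(|\zeta_k|+|w|)$, and its volatilities are $Z^i=\zeta_kg_i+O(|w|)$. Hence $|\zeta_k|\le C(|Z|+|w|)$, and lemma A.2 gives

$$\mathbb E\int_0^T(\zeta_k^2+|w|^2)\,dt\le C\|z(T)\|^2. \tag{5.4}$$

If $z(T)=0$, then $\zeta_k$ and $w$ vanish. Inspecting successively the drifts of $\zeta_k,\dots,\zeta_1$ shows that $\zeta_{k-1},\dots,\zeta_1,v$ vanish too. So the system is rigid.

Now let $\alpha$ be $\delta$-mixed and $u\in\mathcal U_N$. Divide $[0,T]$ into $2N$ intervals of length $h$. We may assume $N$ large, so $h\le1$. On one interval $J=[t_0,t_0+h]$, set $x_j(s):=h^{-j}\zeta_j(t_0+hs)$ for $s\in[0,1]$, and view $v,w$ as functions of $s$. Then

$$x(s)=x(0)+\int_0^s(Sx+e_1v)\,ds'+R(s).$$

By (5.3) and the triangular form of the $U_i$, the drift and volatility of $R$, in the original time variable, are $O(|x|+h^{-k}|w|)$. With $R^*:=\sup_{[0,1]}|R|$, Doob's inequality gives

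$$\|R^*\|^2\le Ch\,\mathbb E\int_0^1\big(|x|^2+h^{-2k}|w|^2\big)\,ds<\infty. \tag{5.5}$$

Let $x^\circ$ solve the same equation pathwise, with the same initial value and $R=0$. Then $\sup|x-x^\circ|\le CR^*$. The $k$th derivative of $x_k^\circ$ is $v$, and its lower derivatives are the other components of $x^\circ$. So $x_k^\circ$ differs by at most $1$ from its Taylor polynomial of degree $k-1$ at $0$, whose coefficients determine $x(0)$. Equivalence of norms on such polynomials yields

$$\int_0^1|x|^2ds\le C\Big(1+\int_0^1x_k^2\,ds+(R^*)^2\Big). \tag{5.6}$$

Fix $\phi\in C_c^\infty(0,1)$, nonnegative with integral $1$. If $u$ has no jump inside $J$, then $v$ has constant sign there and $|v|\ge\delta$. In that case

$$\delta^2\le\Big(\int_0^1\phi v\,ds\Big)^2=\Big(\int_0^1\phi^{(k)}x_k^\circ\,ds\Big)^2\le C\Big(\int_0^1x_k^2\,ds+(R^*)^2\Big). \tag{5.7}$$

Set $D_J:=\mathbb E\int_0^1(x_k^2+h^{-2k}|w|^2)\,ds$. For small $h$, (5.5) and (5.6) imply $\|R^*\|^2\le Ch(1+D_J)$. Then (5.7) gives

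$$\mathbb P(u\text{ has no jump inside }J)\le C(D_J+h).$$

These probabilities sum to at least $2N-N=N$. Hence $\sum_JD_J\ge cN$ for large $N$. By (5.4),

$$C\|z(T)\|^2\ge h^{2k+1}\sum_JD_J\ge cN^{-2k},$$

which is the lower bound in (i).

**5.3. A high order scheme.** Consider the truncated equation

$$d\hat\zeta=\big(A'\hat\zeta+e_1(u-\alpha)\big)\,dt+\sum_iU_i\hat\zeta\,dW_i,\qquad\hat\zeta(0)=0. \tag{5.8}$$

PROPOSITION 5.1. *Let $\alpha$ be $\delta$-mixed. For large $N$, there is a classical control $u$, with right continuous paths having at most $CN$ jumps, such that*

$$\|\hat\zeta(T)\|\le Ce^{-cN},\qquad\sup_t\|\hat\zeta_\ell(t)\|\le CN^{-\ell}.$$

*If all $U_i$ vanish, some classical control with jumps accumulating only at $T$ achieves $\hat\zeta(T)=0$.*

*Proof.* We apply sum-up rounding to $\alpha$ corrected by a stabilizing feedback, on a grid refined near $T$.

(a) *Parameters.* The pair $(S,e_1)$ is controllable. Choose a row vector $F$ such that $S-e_1F$ is Hurwitz, and a positive definite matrix $P$ such that

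$$(S-e_1F)^\top P+P(S-e_1F)=-\mathrm{Id}.$$

Set $V(x):=x^\top Px$. Choose $\varrho,c_1>0$ such that

$$V(x)\le2\varrho\ \Rightarrow\ |Fx|\le\delta/2,\qquad V(x)\ge\varrho\ \Rightarrow\ |x|^2\ge2c_1.$$

Let $\gamma\in(0,\delta/4]$ and $\eta\in(0,1]$ be constants to be fixed in (c). Define a time scale and a grid by

$$h(t):=\min\big(1/N,\ \eta(T-t+e^{-N})\big),\qquad t_0:=0,\qquad t_{r+1}:=\min\big(T,\ t_r+\gamma h(t_r)\big).$$

We have $-\eta\le h'\le0$, and $h(t_r)/2\le h\le h(t_r)$ on $[t_r,t_{r+1}]$. Moreover,

$$\int_0^T\frac{dt}{h(t)}\le NT+\eta^{-1}\log(1+Te^N)=O(N). \tag{5.9}$$

Each step except the last contributes at least $\gamma$ to this integral. So there are $O(N)$ steps.

(b) *The control.* Let $\operatorname{sat}$ be the projection onto $[-\delta/2,\delta/2]$. Together with (5.8), define

$$X(t):=\int_0^t(u-\tilde\alpha)\,ds,\qquad\tilde\alpha:=\alpha-\operatorname{sat}(Fx),\qquad x_j:=h^{-j}(\hat\zeta-Xe_1)_j.$$

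On $[t_r,t_{r+1})$, take $u=0$ if $X(t_r)>0$, and $u=1$ otherwise. On each step $(\hat\zeta,X)$ solves an equation with Lipschitz coefficients, so this defines an adapted control. We claim that

$$|X(t)|\le2\gamma h(t). \tag{5.10}$$

Assume this at $t_r$. Since $\delta/2\le\tilde\alpha\le1-\delta/2$, the process $X$ is monotone on the step, with speed in $[\delta/2,1]$. Until it reaches $0$, $|X|$ decreases at a rate at least $\delta/2\ge2\gamma|h'|$. From then on, $|X|\le\gamma h(t_r)\le2\gamma h(t)$. This proves (5.10) by induction.

(c) *Stability.* Set $\tilde x:=x+(X/h)e_1$, so that $\tilde x_j=h^{-j}\hat\zeta_j$. Let $D:=\operatorname{diag}(1,\dots,\ell)$. Since $h\le1$ and the $U_i$ are upper triangular,

$$dx=\frac1h\Big(S\tilde x-e_1\operatorname{sat}(Fx)-h'Dx+O(h|\tilde x|)\Big)dt+\sum_iO(|\tilde x|)\,dW_i.$$

Let $\theta$ be the first time at which $V(x)=2\varrho$, with $\theta=\infty$ if there is none. Before $\theta$, the saturation is inactive and $x,\tilde x$ are bounded. By Itô's formula and (5.10), the drift of $V(x)$ is then at most

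$$\frac1h\Big(-|x|^2+C_2\big(\gamma+\eta+1/N\big)\Big),$$

and its quadratic variation has density at most $C_2$. The constant $C_2$ does not depend on $\gamma,\eta,N$.

Fix $\gamma,\eta$ so small that $C_2(\gamma+\eta+1/N)\le c_1$ for large $N$. Before $\theta$, the drift of $V(x)$ is at most $c_1/h$, and at most $-c_1/h$ when $V(x)\ge\varrho$.

Set $\mu:=2c_1N/C_2$, so that $\mu C_2/2\le c_1/h$. Before $\theta$, the drift of $e^{\mu V(x)}$ is nonpositive when $V(x)\ge\varrho$, and at most $2c_1\mu e^{\mu\varrho}/h$ otherwise. Stopping at $\min(\theta,T)$ and using (5.9), we get

$$e^{2\mu\varrho}\,\mathbb P(\theta\le T)\le1+CN^2e^{\mu\varrho}.$$

Hence $\mathbb P(\theta\le T)\le Ce^{-cN}$.

(d) *Conclusion.* On $\{\theta>T\}$ we have $|\hat\zeta_j|\le Ch^j$, where $h\le1/N$ and $h(T)\le e^{-N}$. On the complement we use the Cauchy–Schwarz inequality and the bound $\sup_t\mathbb E|\hat\zeta(t)|^4\le C$ of lemma A.1. This gives both estimates.

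If all $U_i$ vanish, fix one large $N$ and use $h(t):=\min(1/N,\eta(T-t))$ instead. The grid points now increase to $T$, while (5.10) and the drift bounds in (c) remain valid on $[0,T)$. There is no martingale term, so $V(x)$ never exceeds $\varrho$. Thus $|\hat\zeta(t)|\le Ch(t)\to0$ as $t\to T$. □

By (5.3), the process $z-(\hat\zeta,0)$ solves a linear equation with source terms $(0,\hat\zeta_\ell g_i)$, $0\le i\le d$. If $k<\infty$, lemma A.1 gives $\|z(T)\|\le CN^{-k}$. If $k=\infty$, then $z=(\hat\zeta,0)$. Rescaling $N$ by a constant factor, we obtain the upper bounds in (i) and (ii), which are trivial for bounded $N$. If all $B_i$ vanish on $\mathcal K$, then $k=\infty$ and $U_i=0$, which gives the first assertion of (iii).

**5.4. Exponential lower bound.** Let $\theta\in(0,1/4]$ be a constant to be chosen. For $j\ge1$ set

$$s_j:=T\theta^j,\qquad t_j:=T-s_j,\qquad t_j':=T-s_j/2,\qquad\varepsilon_j:=\operatorname{sign}\big(W_1(t_j')-W_1(t_j)\big).$$

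Let $\alpha:=\frac12+\frac14\varepsilon_j$ on $[t_j',t_{j+1})$, and $\alpha:=\frac12$ elsewhere. This control is $\frac14$-mixed.

Let $u\in\mathcal U_N$, and suppose that $\|z(T)\|\le s_{j+1}$. By (5.2), $\|z(t)\|\le Cs_j$ for $t\ge t_j$, and $\|z(t_{j+1})\|\le C\theta s_j$. So (5.1) shows that

$$\Xi:=z(t_j)+b\int_{t_j}^{t_{j+1}}v\,dt\qquad\text{satisfies}\qquad\|\Xi\|\le C\sqrt\theta\,s_j,$$

with $C$ independent of $\theta$, $j$ and $u$. Fix $\theta$ so small that Chebyshev's inequality gives $\mathbb P(|\Xi|\ge|b|s_j/16)\le1/4$.

If $u$ has no jump in $(t_j,t_{j+1})$, then $\Xi=\Xi_0-\varepsilon_j\xi_j$, where

$$\Xi_0:=z(t_j)+(t_{j+1}-t_j)\big(u(t_j)-\tfrac12\big)b,\qquad\xi_j:=\tfrac14(t_{j+1}-t_j')\,b.$$

The vector $\Xi_0$ is $\mathcal F_{t_j}$-measurable, and $\varepsilon_j$ is a symmetric sign independent of it. So, with probability at least $1/2$,

$$|\Xi_0-\varepsilon_j\xi_j|\ge|\xi_j|\ge|b|s_j/16.$$

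It follows that $u$ jumps in $(t_j,t_{j+1})$ with probability at least $1/4$.

If $\|z(T)\|\le s_{4N+2}$, this applies to $j=1,\dots,4N+1$, and contradicts $u\in\mathcal U_N$. Therefore $\mathcal E_N(\alpha)\ge T\theta^{4N+2}$, which completes (ii).

**5.5. Rigidity for infinite index.** It remains to treat the case where $k=\infty$ and some $U_i$ is nonzero. Let two relaxed controls satisfy $z(T)=0$. Then $\zeta$ solves (5.8), and by (5.2) we have $\sup_t|\zeta(t)|\le C_3$ a.s., for a constant $C_3$.

Fix $i$, $t<T$ and $\mu\in\mathbb R$. For $0<h\le\min(1,T-t)$, Girsanov's theorem gives a probability $\mathbb Q\sim\mathbb P$, equal to $\mathbb P$ on $\mathcal F_t$, under which $W_i$ has drift $\mu/h$ on $[t,t+h]$. The bound $|\zeta|\le C_3$ holds under $\mathbb Q$ too. On this interval, the process

$$s\mapsto e^{\mu(t+h-s)U_i/h}\zeta(s)$$

has, under $\mathbb Q$, drift and volatility bounded independently of $h$, because the terms of order $1/h$ cancel. Thus

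$$\mathbb E\big(|e^{\mu U_i}\zeta(t)|-C_3\big)_+^2\le\mathbb E^{\mathbb Q}\big|e^{\mu U_i}\zeta(t)-\zeta(t+h)\big|^2\le C(\mu)\,h.$$

Let $h\to0$ for each rational $\mu$. We find that, almost surely, the orbit $\mu\mapsto e^{\mu U_i}\zeta(t)$ is bounded on $\mathbb R$. Being triangular, $U_i$ has only real eigenvalues, so by the Jordan decomposition such an orbit is constant. Hence $U_i\zeta\equiv0$ for every $i$, and $\dot\zeta=A'\zeta+e_1v$.

Choose $i$ with $U_i\ne0$, and the least $j$ with $U_ie_j\ne0$. Differentiating $U_i\zeta=0$ exactly $j$ times gives

$$U_i(A')^j\zeta+v\,U_ie_j=0\quad\text{a.e.}$$

So $|v|\le C|\zeta|$. Gronwall's lemma gives $\zeta=0$, and then $v=0$. This completes (iii). □

## 6. Proof of theorem 3.3.

For any control, $y_1=0$ on $[0,1]$. By the Itô isometry,

$$\|y_2(2)\|^2=\|y_2(1)\|^2+\mathbb E\int_1^2y_1^2\,dt. \tag{6.1}$$

A feasible control therefore has $y_1\equiv0$, hence $\chi_+u_1=0$ a.e. and $y_5\equiv0$. Its cost is $\mathbb Ey_4(2)\ge0$. Since $\bar u=0$ is feasible with zero cost, it is a global minimum.

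The solution of (3.4) is given by $p_3=0$, $p_4=\nu-\psi$, $p_5=\psi-2\nu$ and

$$p_2(t)=\mathbb E_t\Psi,\qquad dp_2=q_2\,dW,\qquad p_1(t)=\mathbb E_t\int_t^2q_2\,ds.$$

Consequently, with $\Theta:=\chi_+p_1+\chi_-p_2$,

$$H=\Theta u_1+q_2y_1+(\nu-\psi)y_3^2+(\psi-2\nu)\chi_+u_1^2. \tag{6.2}$$

We claim that $\Theta=0$ a.e. implies $\Psi=0$. Indeed, in that case $p_2=0$ on $[0,1]$ and $p_1=0$ on $[1,2]$. The drift $-q_2$ of $p_1$ then vanishes on $[1,2]$, so $\Psi=p_2(2)=p_2(1)=0$.

By the Itô isometry and Fubini's theorem,

$$\mathbb E[\Psi z_2(2)]=\mathbb E\int_0^2\Theta v_1\,dt.$$

The claim thus shows that only $\Psi=0$ is orthogonal to the range of $v\mapsto z_2(2)$, which proves (i). Together with (6.2), it also gives

$$\Lambda_L=\{(\nu,\psi,0)\ne0;\ \nu\ge0,\ \psi\ge0\},\qquad\Lambda_P=\{\lambda\in\Lambda_L;\ \psi\ge2\nu\}.$$

The linearized state has $z_4=z_5=0$, so $v$ is critical if and only if $z_2(2)=0$ a.s. Identity (6.1) holds for $z$ as well, so critical directions satisfy $\chi_+v_1=0$. For such directions,

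$$Q[\lambda](v)=2(\nu-\psi)\,\mathbb E\int_0^2z_3^2\,dt.$$

The choice $\lambda=(1,0,0)$ completes (ii). Finally, $v\equiv(0,1)$ is critical, with $z_3(t)=t$. Every $\lambda\in\Lambda_P$ has $\psi>\nu$, whence $Q[\lambda](v)=\frac{16}{3}(\nu-\psi)<0$. □

## Appendix A. Forward and backward estimates.

Let $dw=\beta\,dt+\sum_iZ^i\,dW_i$ on $[t_0,T]$, and let $\vartheta\ge0$ be a progressively measurable process. The constants $C$ below depend only on $C_*$, the dimensions and an upper bound for $T$.

LEMMA A.1. *If $w(t_0)=0$ and $|\beta|+|Z|\le C_*(|w|+\vartheta)$, then for $p=2,4$,*

$$\sup_t\mathbb E|w(t)|^p\le C\,\mathbb E\int_{t_0}^T\vartheta^p\,dt.$$

*Proof.* By Itô's formula and Young's inequality, the drift of $|w|^p$ is at most $C(|w|^p+\vartheta^p)$. Localize and apply Gronwall's lemma. □

The next lemma is the usual a priori estimate for backward equations, see [6].

LEMMA A.2. *If $w(t_0)$, $\beta$ and $Z$ are square integrable and $|\beta|\le C_*(|w|+|Z|+\vartheta)$, then*

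$$\mathbb E\int_{t_0}^T(|w|^2+|Z|^2)\,dt\le C\Big(\|w(T)\|^2+\mathbb E\int_{t_0}^T\vartheta^2\,dt\Big).$$

*Proof.* Itô's formula gives

$$\|w(t)\|^2+\mathbb E\int_t^T|Z|^2ds=\|w(T)\|^2-2\,\mathbb E\int_t^Tw\cdot\beta\,ds.$$

Use $2|w||\beta|\le\frac12|Z|^2+C(|w|^2+\vartheta^2)$, and apply Gronwall's lemma backward in time. □
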